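# Preference Queries with Both Transitivity and Specificity: Disconnected Statements Are the Only Obstacle

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences should be transitive, and a conflict between two preference statements should be decided in favor of the more specific one. Ciaccia, Martinenghi and Torlone introduced a rewriting operator for each requirement, $\mathsf T$ and $\mathsf S$. They concluded that no sequence of these operators, and no other method, can always meet both. We show when and how both can be met.

Take any preference formula over a finite domain, and split the statements it derives by transitivity into connected components. We prove that all conflicts decided by specificity among the maximal components agree with one ranking that has three levels. The ranking gives a transitive relation that drops every overridden preference and keeps every comparable pair comparable.

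Conjunctive formulas, which have one clause per statement, need no splitting. For them, deleting exactly the overridden preferences from the transitive closure already leaves a transitive strict preference. Moreover, our relation is contained in the outcome of every sequence that starts with $\mathsf T$, provided $\mathsf S$ discards subsumed statements after each round. After preprocessing such a formula, the best tuples are found in time linear in the data.

Without splitting, the boundary is sharp. Two clauses per statement can make the requirements incompatible. Adding comparisons to single clauses, at most one per attribute, preserves compatibility if and only if the comparisons are Ferrers relations. Deciding compatibility for a given formula is PSPACE-complete.

## 1 Introduction

A preference query returns the items that no other available item beats [2, 3]. Users seldom compare individual items. They compare categories, add exceptions, and leave the consequences to the system, as in the following running example.

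**Example 1.** A viewer has to choose among the films in Figure 1. She prefers comedies to westerns and westerns to thrillers, but she prefers noir, a kind of thriller, to slapstick, a kind of comedy. A caper is both a comedy and a thriller. ∎

| | Title | Genre |
|---|---|---|
| $a$ | The Maltese Falcon | noir |
| $b$ | High Noon | western |
| $c$ | Topkapi | caper |
| $d$ | Duck Soup | slapstick |

*Figure 1: Four films.*

By *transitivity*, each of these films is at least as good as each other one. *Specificity* settles some of the conflicts. For instance, "noir over slapstick" is an exception to the derived statement "comedies over thrillers", so the preference for $d$ over $a$ should go. Yet transitivity brings that preference back through $c$.

Ciaccia, Martinenghi and Torlone [1] studied this tension with two operators: $\mathsf T$ closes a formula transitively, and $\mathsf S$ removes less specific preferences. They conclude that no sequence of these operators is both transitive and free of residual conflicts. They also argue that the limitation applies to every method [1, Section 4.3], and they propose $\mathsf{TST}$ and $\mathsf{STST}$ as compromises. In Example 1, both compromises return all four films, including $d$. We therefore study the question without fixing the operators.

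**Problem.** *To determine when there is a transitive preference relation that settles all the conflicts decided by specificity, and to construct it.*

Specificity decides each pair separately, so its verdicts could form a cycle, as majority votes do. We show that transitive closure prevents this, with one exception: a statement of the closure may bundle unrelated parts, that is, it may be disconnected as a bipartite graph. Among connected statements, every exception turns out to be a rectangle, and its two sides can be judged independently. Each tuple then receives a rank in $\{-1,0,1\}$, and every verdict favors the tuple of higher rank. In Example 1, the ranking returns only $a$.

Our contributions, all for finite domains, are the following:

- An operator $\mathsf R$, defined in Section 3, that produces a transitive relation from any formula. It respects every verdict of specificity once derived statements are split into connected components (Theorem 1).
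- Two stronger results for conjunctive formulas, the kind generated in the experiments of [1]. One round of specificity after $\mathsf T$ leaves a transitive strict preference (Theorem 2). Also, $\mathsf R$ resolves every conflict resolved by any sequence starting with $\mathsf T$, when $\mathsf S$ simplifies after each round (Theorem 3).
- The limits of compatibility without splitting: a cycle with two clauses per statement, a classification of the safe comparison predicates, and PSPACE-completeness in general (Section 4.3).
- An algorithm for conjunctive formulas that is linear in the number of tuples (Section 5).

Section 6 discusses earlier work and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries

We use the models and operators of [1], but none of its theorems.

### 2.1 Data Model

A *taxonomy* is a finite partially ordered set of values, where $v\le w$ means that $v$ is a kind of $w$. It is *flat* if distinct values are incomparable. A schema assigns a taxonomy to each of finitely many attributes. The *domain* $\mathcal T$ is the set of all tuples over the schema, and a *t-relation* is a set $r\subseteq\mathcal T$.

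### 2.2 Preference Model

A *preference relation* is a binary relation $\succeq$ on $\mathcal T$. We write $x\succ y$ if $x\succeq y$ and $y\not\succeq x$, and $x\approx y$ if both directions hold. The relation *compares* $x$ and $y$ if at least one direction holds. The best tuples of $r$ are
$$\beta_\succ(r)=\{y\in r:\text{no }x\in r\text{ has }x\succ y\}.$$

A *clause* is a conjunction of *taxonomic predicates*, each requiring an attribute of $x$ or of $y$ to be $\le v$ or $\not\le v$ for some value $v$. A *statement* is a satisfiable disjunction of clauses, and we identify it with the set of pairs $(x,y)$ satisfying it. Every nonempty binary relation on $\mathcal T$ can be written this way. A *formula* $F$ is a set of statements and defines the relation $\bigcup F$.

A clause defines a *rectangle* $A\times B$, with left *side* $A$ and right side $B$. A formula is *conjunctive* if each of its statements is a single clause.

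**Definition 1 (Connected statement).** Two pairs are *adjacent* if they have the same first tuple or the same second tuple. The *components* of a statement are the connected components of its set of pairs under adjacency. A statement is *connected* if it has one component.

Rectangles are connected. We write $P^{-1}$ for the inverse of $P$, and $PQ$ for the composition "first $P$, then $Q$". The *row* of $P$ at $z$ is $\{y:(z,y)\in P\}$, and its *column* at $z$ is $\{x:(x,z)\in P\}$.

For a family $\mathcal X$ of sets, $\max\mathcal X$ is the antichain of its nonempty inclusion-maximal members. For two families we put $\mathcal A\otimes\mathcal B=\{A\times B:A\in\mathcal A,\ B\in\mathcal B\}$.

## 3 Operations on Preferences

For a sequence $\mathsf X$ of operators, applied from left to right, $F^{\mathsf X}$ is the rewritten formula and $\succeq_{\mathsf X}$ is its relation.

### 3.1 Transitive Closure

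A *derived statement* of $F$ is a nonempty composition $P_1\cdots P_k$ with $k\ge1$ and all $P_i\in F$. The operator $\mathsf T$ of [1] generates the derived statements and discards the subsumed ones. Our variant $\mathsf C$ splits them first:
$$F^{\mathsf T}=\max\{\text{derived statements}\},\qquad F^{\mathsf C}=\max\{\text{components of derived statements}\}.$$

Both formulas define the same relation $\succeq_{\mathsf T}$. They coincide whenever all statements of $F^{\mathsf T}$ are connected. This holds for conjunctive $F$, since a nonempty composition of rectangles is a rectangle.

A *class* is an equivalence class of $\approx_{\mathsf T}$ on $\{x:x\succeq_{\mathsf T}x\}$. Every conflict lies within a class.

### 3.2 Specificity-based Refinement

Following [1, Definition 6], $P$ is *more specific* than $Q$ if $P^{-1}\subsetneq Q$. For short, we say that $P$ *attacks* $Q$.

**Definition 2 (Override).** Let $(y,x)\in\bigcup G$. Then $x$ *overrides* $y$ in the formula $G$, written $x\rhd y$, if every statement of $G$ containing $(y,x)$ is attacked by a statement of $G$ containing $(x,y)$. The preference $(y,x)$ is then *overridden*.

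One *round* of refinement deletes exactly the overridden preferences:
$$G^{\mathsf O}=\max\Big\{\,Q\setminus\bigcup\{P^{-1}:P\in G\text{ attacks }Q\}\ :\ Q\in G\Big\}.$$

The remainders of the statements may attack one another again. The operator $\mathsf S$ repeats $\mathsf O$ until nothing changes.

This is Algorithm 2 of [1] with one difference: we discard subsumed statements after every round, whereas [1] mentions simplification only for the resulting formula. Of our theorems, only Theorem 3 involves later rounds, and Proposition 1 shows that it needs our convention.

### 3.3 Ranking

The new operator applies specificity to sets of tuples instead of statements.

**Definition 3 (Rank).** Let $K$ be a class. Consider the columns of derived statements that are taken at a tuple of $K$ and that meet $K$. Let $\mathcal A=\mathcal A_0$ consist of the maximal ones. Define $\mathcal B=\mathcal B_0$ in the same way from rows. Put
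$$\mathcal A_{t+1}=\max\Big\{A\setminus\bigcup\{B\in\mathcal B_t:B\subsetneq A\}:A\in\mathcal A_t\Big\},$$
$$\mathcal B_{t+1}=\max\Big\{B\setminus\bigcup\{A\in\mathcal A_t:A\subsetneq B\}:B\in\mathcal B_t\Big\}.$$
Sets only shrink, so the families stabilize, and the index $\infty$ denotes their final value. Let $U_t=\bigcup\mathcal A_t$ and $D_t=\bigcup\mathcal B_t$. For $x\in K$, put
$$\rho_t(x)=\mathbf 1[x\in U_t]-\mathbf 1[x\in D_t],$$
and put $\rho_t(x)=0$ if $x$ is in no class. The *rank* of $x$ is $\rho(x)=\rho_\infty(x)$.

For a function $f:\mathcal T\to\mathbb R$, let
$$x\succeq^f y\iff x\succ_{\mathsf T}y\ \text{ or }\ \big(x\approx_{\mathsf T}y\text{ and }f(x)\ge f(y)\big).$$
The operator $\mathsf R$ returns $\succeq_{\mathsf R}\;=\;\succeq^{\rho}$. It makes no arbitrary choices and does not depend on the stored data.

**Example 2.** In Example 1, take Genre as the only attribute. The four films form one class, with
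$$\mathcal A=\{\text{comedy},\text{western},\text{noir}\},\qquad\mathcal B=\{\text{thriller},\text{western},\text{slapstick}\},$$
and $F^{\mathsf T}=\mathcal A\otimes\mathcal B$. The overrides are $a\rhd b$, $b\rhd d$ and $a\rhd d$.

Composition through $c$ restores all nine statements after $\mathsf S$, and no input statement attacks another. Hence $F^{\mathsf{STST}}=F^{\mathsf{TST}}=F^{\mathsf T}$.

Definition 3 removes slapstick from comedy and noir from thriller, and then stops. The ranks of $a,b,c,d$ are $1,0,0,-1$, so $a\succ_{\mathsf R}b\approx_{\mathsf R}c\succ_{\mathsf R}d$. ∎

## 4 Transitive Resolutions

We first state the goal and prove some basic properties. We then give the compatibility theorems and their limits.

### 4.1 Basic properties

**Definition 4 (Resolution).** Let $G$ be $F^{\mathsf T}$ or $F^{\mathsf C}$. A *resolution* of $G$ is a transitive subrelation of $\succeq_{\mathsf T}$ that contains no preference overridden in $G$ and compares the same pairs as $\succeq_{\mathsf T}$.

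The last condition prevents a method from avoiding a conflict by forgetting both directions. It also forces a resolution to keep every strict preference of $\succeq_{\mathsf T}$.

**Lemma 1.**

1. *For any formula $G$, the relations of $G$ and $G^{\mathsf O}$ compare the same pairs. In particular, $\rhd$ is asymmetric.*
2. *For any $f$, the relation $\succeq^f$ is transitive and compares the same pairs as $\succeq_{\mathsf T}$.*
3. *$G\in\{F^{\mathsf T},F^{\mathsf C}\}$ has a resolution if and only if its override relation is acyclic.*

We call $\mathcal A\otimes\mathcal B$ the *grid* of the class $K$.

**Lemma 2.** *Every member of the grid is contained in a derived statement. If $F$ is conjunctive, the grid consists exactly of the statements of $F^{\mathsf T}$ that meet $K\times K$. In that case, $\mathcal A$ and $\mathcal B$ are the maximal left and right sides of the statements of $F$ that meet $K\times K$.*

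Refinement of a grid can be described completely. Let
$$\mathcal E=\mathcal A\cap\mathcal B,\qquad\mathcal A^\circ=\mathcal A\setminus\mathcal E,\qquad\mathcal B^\circ=\mathcal B\setminus\mathcal E,$$
and let $N$, $U^\circ$, $D^\circ$ be the unions of these three families. Let $A'$ and $B'$ be what remains of $A\in\mathcal A$ and $B\in\mathcal B$ after the first subtraction in Definition 3. Put $U'=\bigcup_{A\in\mathcal A^\circ}A'$ and $D'=\bigcup_{B\in\mathcal B^\circ}B'$.

For $A\in\mathcal A^\circ$ and $B\in\mathcal B^\circ$, let
$$\Lambda(A,B)=(A'\times B)\cup(A\times B').$$
We call the nonempty sets of this form *L-shapes*, and write $\mathcal L$ for the family of maximal ones.

**Lemma 3.** *After $t$ rounds, $1\le t\le\infty$, the grid becomes*
$$H_t=\mathcal L\cup(\mathcal E\otimes\mathcal B_t)\cup(\mathcal A_t\otimes\mathcal E),$$
*whose relation is*
$$(U'\times D^\circ)\cup(U^\circ\times D')\cup(N\times D_t)\cup(U_t\times N).\tag{1}$$
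*If $x,y\in K$ and $(y,x)$ is not in (1), then $\rho_t(x)>\rho_t(y)$.*

### 4.2 Transitivity and specificity

A general closure contains many statements that are not rectangles. The next lemma shows that its overrides are nevertheless governed by the grid.

**Lemma 4.** *Let $F$ be any formula. If $x$ overrides $y$ in $F^{\mathsf C}$, then $x$ and $y$ lie in one class, and $x$ overrides $y$ in the grid of that class.*

Together with Lemma 3, this gives our main result.

**Theorem 1.** *Let $F$ be any formula and let $1\le t\le\infty$. If $x$ overrides $y$ in $F^{\mathsf C}$, then $\rho_t(x)>\rho_t(y)$. Hence $\succeq^{\rho_t}$, and in particular $\succeq_{\mathsf R}$, is a resolution of $F^{\mathsf C}$. It is a resolution of $F^{\mathsf T}$ whenever all statements of $F^{\mathsf T}$ are connected.*

Thus $F^{\mathsf C}$ never has three consecutive overrides, however deep the taxonomies are. Example 2 has two, so three levels are necessary.

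To make the weak relation transitive, $\mathsf R$ may also break ties that specificity leaves open, such as the one between $a$ and $c$. Definition 8 of [1] asks only that the *strict* preference be transitive. For conjunctive formulas, this needs no further deletion at all.

**Theorem 2.** *If $F$ is conjunctive, then $\succ_{\mathsf{TO}}$ is transitive. That is, deleting from $\succeq_{\mathsf T}$ all the overridden preferences, and nothing else, leaves a relation whose strict part is a strict partial order.*

**Example 3.** The argument of [1] against arbitrary methods rests on its Example 11. That example has the statements $\text{autumn}\succeq\text{sep}$ and $\text{sep10}\succeq\text{oct10}$, and the value sep30 lies below both autumn and sep.

The relation $\succeq_{\mathsf{TO}}$ omits $(\text{oct10},\text{sep10})$ and has a transitive strict part. The relation $\succeq_{\mathsf R}$ omits the same pair and is itself transitive, with $\text{sep10}\succ_{\mathsf R}\text{sep30}\succ_{\mathsf R}\text{oct10}$. The dilemma arises only if one demands a transitive weak relation and also keeps every tie involving sep30. ∎

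Further rounds, and further alternations of $\mathsf T$ and $\mathsf S$, may delete more preferences. For conjunctive formulas, $\mathsf R$ anticipates all these deletions.

**Theorem 3.** *Let $F$ be conjunctive, and let $\mathsf S$ simplify after each round as in Section 3.2. For every $\mathsf X\in\{\mathsf T,\mathsf S\}^*$,*
$$\succeq_{\mathsf R}\ \subseteq\ \succeq_{\mathsf{TX}}\qquad\text{and}\qquad\succ_{\mathsf{TX}}\ \subseteq\ \succ_{\mathsf R}.$$
*Hence $\emptyset\ne\beta_{\succ_{\mathsf R}}(r)\subseteq\beta_{\succ_{\mathsf{TX}}}(r)$ for every nonempty $r$.*

So $\mathsf R$ is transitive, like $\mathsf{TST}$, and resolves every conflict that $\mathsf{TS}$ resolves. In the simplest setting, all these semantics agree.

**Corollary 1.** *Let $F$ be conjunctive, with any two sides nested or disjoint (for example, one attribute with a tree taxonomy and no negation). Then $\succeq_{\mathsf R}$, $\succeq_{\mathsf{TO}}$, $\succeq_{\mathsf{TS}}$ and $\succeq_{\mathsf{TST}}$ coincide.*

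### 4.3 The limits of compatibility

Connectedness cannot be dropped from Theorem 1.

**Example 4.** Take nine distinct tuples $x_i,u_i,v_i$, with $i$ modulo 3, and the two-clause statements
$$Q_i=\{(x_{i+1},x_i),\ (u_i,v_i)\}.$$
The nonempty compositions of two or more of them are exactly the singletons $\{(x_j,x_k)\}$. So $Q_i$ is the only statement of $F^{\mathsf T}$ containing $(x_{i+1},x_i)$, and it is attacked by $\{(x_i,x_{i+1})\}\in F^{\mathsf T}$. Thus $x_0\rhd x_1\rhd x_2\rhd x_0$, and no strict partial order respects these verdicts. ∎

Preference languages often compare the two tuples directly, as in "$x$ costs less than $y$" [2]. Let $\Theta$ be a collection of binary relations on finite sets of values. A *$\Theta$-clause* is a conjunction of taxonomic predicates and of comparisons $x[Z]\mathrel\theta y[Z]$. Here $\theta\in\Theta$ is a relation on the values of the attribute $Z$, and each attribute has at most one comparison.

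A relation $\theta$ is *Ferrers* [10] if $a\mathrel\theta b$ and $c\mathrel\theta d$ imply $a\mathrel\theta d$ or $c\mathrel\theta b$. Equivalently, its rows form a chain under inclusion.

**Theorem 4.** *The following are equivalent:*

1. *Over every schema, $F^{\mathsf T}$ has a resolution for every formula $F$ whose statements are $\Theta$-clauses.*
2. *Every relation in $\Theta$ is Ferrers.*

*When they hold, $\succeq_{\mathsf R}$ is such a resolution.*

Numerical comparisons such as $<$, $\le$ and "cheaper by at least 10" are therefore safe. Equality on two or more values, as used in *ceteris paribus* statements, is not. For unrestricted formulas, even recognizing compatibility is hard.

**Theorem 5.** *Given taxonomies and a formula $F$, deciding whether $F^{\mathsf T}$ has a resolution is PSPACE-complete. Hardness holds for a single flat attribute.*

Theorem 3 does not extend to all sequences starting with $\mathsf S$. The single-clause statements $\{x_i\}\times\{x_{i+1}\}$ and $\{x_{i+1},u\}\times\{x_i\}$, with $i$ modulo 3, already make $\succ_{\mathsf S}$ cyclic. Its convention on simplification is also necessary.

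**Proposition 1.** *If $\mathsf S$ keeps nonempty subsumed statements until its last round, then $\succ_{\mathsf{TS}}$ has a cycle for some conjunctive formula.*

## 5 Computing the Best Results

The evaluation method of [1] is based on BNL [12] and takes quadratic time in the worst case. Ranks let us avoid comparing tuples in pairs. Let $F=\{A_i\times B_i:1\le i\le m\}$ be conjunctive.

**Algorithm 1: Best tuples under $\mathsf R$.**

1. Build the graph $\Gamma$ on $\{1,\dots,m\}$ with an arc $i\to j$ whenever $B_i\cap A_j\ne\emptyset$.
2. For each strongly connected component of $\Gamma$ that contains an arc, run Definition 3 on its maximal left and right sides. Record the subtractions and the discarded sets.
3. Add each $x\in r$ to $\Gamma$, with arcs $x\to i$ for $x\in A_i$ and $j\to x$ for $x\in B_j$. Compute the strongly connected components of the enlarged graph.
4. Discard each tuple that is reachable from a tuple in another component.
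5. In each component, return the remaining tuples of highest rank.

Steps 1 and 2 do not read the data.

**Theorem 6.** *For conjunctive $F$ and $|r|=n\ge1$, Algorithm 1 returns $\beta_{\succ_{\mathsf R}}(r)$. Steps 3–5 use $2nm$ tests of a tuple against a side and $O(nm^2)$ further operations. Steps 1–2 take polynomial time for a fixed number of attributes. For the resolution $\succeq^{\rho_1}$, they take polynomial time for any number of attributes.*

## 6 Related Works and Discussion

The closest work is [1], which supplies the model, the specificity principle and the operators $\mathsf T$ and $\mathsf S$. Its Theorem 3 concerns sequences of those two operators and is consistent with our results. We show that the limitation does not carry over to other methods in the cases above, which include the example offered there as its witness.

Chomicki [4] gives conditions under which a transitively closed revision of a strict partial order is again a strict partial order. Priority there is fixed in advance, and certain conflicts are excluded by hypothesis. Several of his conditions require an interval order, which is a strict partial order with the Ferrers property. Mindolin and Chomicki [5] remove given pairs from a strict partial order while preserving transitivity. Their contractions lose comparabilities, whereas a resolution must keep them and so may fail to exist.

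Specificity comes from nonmonotonic reasoning [6]. Wirth and Stolzenburg [7] show that Poole's specificity relation between arguments is not transitive. Our question concerns the order that specificity induces on the objects being compared.

Maximal rows and columns are a classical tool for monoids of relations, going back to Césari [8]; see [9] for a recent account. The identity $PP^{-1}P=P$ used for Lemma 4 is Riguet's difunctionality [10]. Part 3 of Lemma 1 is a standard order-extension argument, and Theorem 5 reduces from Kozen's intersection problem [11]. Acyclicity has also been studied for CP-nets [13] and for priority rules over conflicting facts [14], under different semantics.

Our results have some restrictions. Overrides in $F^{\mathsf C}$ and $F^{\mathsf T}$ can differ when statements are disconnected, as they must by Example 4. We treat rounds after the first only for conjunctive formulas. We claim no containment between $\mathsf R$ and $\mathsf{STST}$, and we report no experiments.

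## 7 Conclusions

Transitivity and specificity are compatible whenever the statements of the closure are connected, and every formula has a closure of that form. A ranking with three levels then settles all overrides. For conjunctive formulas, the same ranking covers every sequence that starts with $\mathsf T$, with simplification after each round, and it can be evaluated in time linear in the data. A natural next step is to test whether users agree with the additional ties that $\mathsf R$ breaks, or prefer the more cautious $\mathsf{TO}$.

## A Proofs

### Proof of Lemma 1

*Part 1.* A round adds no pairs. Given comparable $x$ and $y$, choose a statement of least cardinality among those containing $(x,y)$ or $(y,x)$. It keeps that pair, because an attacker removing it would contain the opposite pair and be smaller.

*Part 2.* The claim on comparability is immediate. If $x\succeq^f y\succeq^f z$, then $x\succeq_{\mathsf T}z$. If this preference is not strict, the three tuples lie in one class, so $f(x)\ge f(y)\ge f(z)$.

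*Part 3.* Every override is a strict preference of any resolution, and a transitive relation has no strict cycle. Conversely, if $\rhd$ is acyclic, choose $f$ with $f(x)>f(y)$ whenever $x\rhd y$. Since $x\rhd y$ implies $x\approx_{\mathsf T}y$, the relation $\succeq^f$ omits every overridden preference. It is a resolution by part 2. ∎

### Proof of Lemma 2

Let $A$ be the column of a derived statement $W_1$ at $z_1\in K$, and let $B$ be the row of a derived statement $W_2$ at $z_2\in K$. Some derived statement $W$ contains $(z_1,z_2)$. Then $A\times B\subseteq W_1WW_2$.

Now let $F$ be conjunctive. A derived statement $P_1\cdots P_k$ is the product of the left side of $P_1$ and the right side of $P_k$. If it meets $K\times K$, so does every factor, because a chain of preferences from $K$ to $K$ stays in $K$. This gives the description of $\mathcal A$ and $\mathcal B$.

It also shows that every derived statement meeting $K\times K$ lies in a member of the grid. Conversely, each member of the grid meets $K\times K$ and lies in a derived statement. Since the grid is an antichain, its members are exactly the maximal derived statements meeting $K\times K$. ∎

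### Proof of Lemma 3

Call a rectangle *shared* if it lies in a member of the grid and one of its sides belongs to $\mathcal E$. We first establish four facts. Each also holds with $\mathcal A$ and $\mathcal B$ exchanged.

**(a)** *We have $\mathcal E\subseteq\mathcal A_t\cap\mathcal B_t$ for all $t$. For $t\ge1$, every member of $\mathcal A_t\setminus\mathcal E$ lies in some $A'$ with $A\in\mathcal A^\circ$, so $U_t\subseteq U_1=N\cup U'$.*

A set belonging to both antichains is incomparable with all their other members. It is therefore neither reduced nor discarded. All other sets descend from $\mathcal A^\circ$ or $\mathcal B^\circ$.

**(b)** *The set $U_t\cup D_t$ does not depend on $t$.*

A smallest member of $\mathcal A_t\cup\mathcal B_t$ containing a given tuple does not lose it in the next subtraction.

**(c)** *If $A\in\mathcal A$, $B\in\mathcal B$ and $B\subsetneq A$, then $A,B\notin\mathcal E$ and $B'=B$. Hence $A\setminus A'\subseteq D'$ for every $A\in\mathcal A$.*

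This holds because $\mathcal A$ and $\mathcal B$ are antichains.

**(d)** *An L-shape neither attacks nor is attacked by an L-shape or a shared rectangle.*

Let $\Lambda=\Lambda(A,B)$ be an L-shape. An attack on it by a shared rectangle would put a member of $\mathcal E$ inside $A$ or $B$, which is impossible.

Next, suppose $\Lambda^{-1}\subseteq A_1\times B_1$ for a member of the grid. By symmetry, assume $A'\neq\emptyset$. Then $B\subseteq A_1$, and the inclusion is proper since $B\notin\mathcal E$. By (c), $B'=B$, so $\Lambda=A\times B$ and $A\subsetneq B_1$. By (c) again, $A_1,B_1\notin\mathcal E$, so $A_1\times B_1$ contains no shared rectangle. Moreover,
$$\Lambda^{-1}\subseteq(A_1\setminus A_1')\times(B_1\setminus B_1'),$$
which is disjoint from $\Lambda(A_1,B_1)$. This proves (d).

*The subtractions.* In the first round, $A\times B\in\mathcal A^\circ\otimes\mathcal B^\circ$ is attacked exactly by the members $A_1\times B_1$ with $B_1\subsetneq A$ and $A_1\subsetneq B$. It loses $(A\setminus A')\times(B\setminus B')$ and becomes $\Lambda(A,B)$. By (d) and induction on $t$, it takes no part in later attacks.

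Consider $E\times C\in\mathcal E\otimes\mathcal B_t$ in round $t+1$, where $t\ge0$. Any attacker belongs to $\mathcal A_t\otimes\mathcal B_t$; for $t\ge1$ this uses (d). Its right side lies in $E\in\mathcal B_t$ and so equals $E$. The attackers are therefore exactly the statements $C_1\times E$ with $C_1\in\mathcal A_t$ and $C_1\subsetneq C$. Thus $C$ is reduced as in Definition 3. The same holds for $\mathcal A_t\otimes\mathcal E$.

*The simplification.* No shared rectangle lies in an L-shape. Suppose that an L-shape $\Lambda(A,B)$ lies in a reduced statement $E\times C$, where $C\subseteq B_1'$ for some $B_1\in\mathcal B$. Since $A\not\subseteq E$, we have $B'=\emptyset$. Hence $A'\neq\emptyset$ and $B\subseteq C\subseteq B_1'$. This forces $B_1=B$ and $B\subseteq\emptyset$, a contradiction. The case $C\times E$ is symmetric.

Finally, a shared rectangle containing $E\times C$ has left side $E$, and symmetrically for $C\times E$. So $\max$ acts separately on the L-shapes and on the two families of sides. This proves the formula for $H_t$, and (1) follows by taking unions.

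*The ranks.* Each $z\in K$ satisfies $z\succeq_{\mathsf T}z$, so $K\subseteq U_0\cap D_0$. By (b), a tuple of $K$ outside $D_t$ has $\rho_t=1$, and one outside $U_t$ has $\rho_t=-1$. By (a), a tuple of $K\cap N$ has $\rho_t=0$. Let $x,y\in K$ with $(y,x)$ not in (1).

- If $y\in N$, then $x\notin D_t$, so $\rho_t(x)=1>\rho_t(y)$.
- If $x\in N$, then $y\notin U_t$, so $\rho_t(y)=-1<\rho_t(x)$.
- Otherwise $y\in U^\circ$ and $x\in D^\circ$, so $y\notin U'$ and $x\notin D'$. By (a), $y\notin U_t$ and $x\notin D_t$. Hence $\rho_t(x)=1$ and $\rho_t(y)=-1$. ∎

### Proof of Lemma 4

We use two properties of $F^{\mathsf C}$: it is an antichain, and every connected subset of a derived statement lies in one of its members.

Since $x\rhd y$, the two tuples lie in one class $K$. As $K\subseteq U_0\cap D_0$, some member of the grid contains $(y,x)$. Let $A\times B$ be any such member. By Lemma 2, it lies in some $Q\in F^{\mathsf C}$. Some $P\in F^{\mathsf C}$ containing $(x,y)$ attacks $Q$. Choose derived statements $W_P\supseteq P$ and $W_Q\supseteq Q$.

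*$P$ is a rectangle.* The relation $PP^{-1}P$ contains $P$ and lies in $W_PW_QW_P$. It is connected, because each of its pairs shares its first tuple with a pair of $P$. By maximality, $PP^{-1}P=P$.

So any two rows of $P$ that intersect are equal. By connectedness, all its nonempty rows are equal, and $P=A_1\times B_1$ with $x\in A_1$ and $y\in B_1$. Both $P$ and $P^{-1}$ lie in $\succeq_{\mathsf T}$, so $A_1,B_1\subseteq K$.

*$P$ belongs to the grid.* The set $A_1$ lies in the column of $W_P$ at $y$, hence in some $A_2\in\mathcal A$. Likewise, $B_1$ lies in some $B_2\in\mathcal B$. By Lemma 2, $A_2\times B_2$ lies in a member of $F^{\mathsf C}$. Maximality gives $P=A_2\times B_2$.

*$P$ attacks $A\times B$.* The statement $W_Q$ contains both $A\times B$ and $B_1\times A_1$. Its column at $x$ therefore contains $A\cup B_1$. Since $A$ is a maximal column, $B_1\subseteq A$. The row at $y$ gives $A_1\subseteq B$ in the same way.

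Suppose both inclusions are equalities. Then $A,B\subseteq K$. By maximality, the column of $W_Q$ at each tuple of $B$ is $A$, and its row at each tuple of $A$ is $B$. So $A\times B$ is a component of $W_Q$. Since $Q$ is connected, $Q=A\times B=P^{-1}$, contradicting $P^{-1}\subsetneq Q$. ∎

### Proof of Theorem 1

By Lemma 4, the first round on the grid deletes $(y,x)$. Later rounds add nothing, so Lemma 3 gives $\rho_t(x)>\rho_t(y)$. Hence $\succeq^{\rho_t}$ omits every overridden preference, and it is a resolution by part 2 of Lemma 1. If all statements of $F^{\mathsf T}$ are connected, then $F^{\mathsf T}=F^{\mathsf C}$. ∎

### Proof of Theorem 2

By Lemma 1, $\succ_{\mathsf{TO}}$ is the union of $\succ_{\mathsf T}$ and the override relation of $F^{\mathsf T}=F^{\mathsf C}$. Let $x\succ_{\mathsf{TO}}y\succ_{\mathsf{TO}}z$. If either step is in $\succ_{\mathsf T}$, then $x\succ_{\mathsf T}z$.

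Otherwise $x\rhd y\rhd z$ within one class. Theorem 1 gives $\rho_1(x)=1$ and $\rho_1(z)=-1$. Thus $x\notin N\cup D'$ and $z\notin N\cup U'$, so $(z,x)$ is not in (1) for $t=1$. Hence $x$ overrides $z$ in the grid, and by Lemma 2 also in $F^{\mathsf T}$. ∎

### Proof of Theorem 3

Every statement obtained from $F^{\mathsf T}$ by applying $\mathsf T$ and $\mathsf O$ lies in a derived statement of $F$, which is a rectangle. In particular, $\succeq_{\mathsf{TX}}\subseteq\succeq_{\mathsf T}$. By Lemma 1, these two relations compare the same pairs, so $\succeq_{\mathsf{TX}}$ contains $\succ_{\mathsf T}$.

For the first inclusion, it remains to show that, for each class $K$, the relation $\succeq_{\mathsf{TX}}$ contains
$$Z=\{(x,y)\in K\times K:\rho(x)\ge\rho(y)\}.$$
The other claims then follow, because $\succeq_{\mathsf R}$ is transitive and compares the same pairs as $\succeq_{\mathsf{TX}}$.

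**Reduction to the grid.** Call a statement *active* if it meets $K\times K$. Supersets of active statements are active, and so are the factors of an active composition.

An attacker $P$ of an active statement $Q$ is also active. To see this, take $(u,v)\in P$ and $(x,y)\in Q\cap(K\times K)$. Then $(v,u)\in Q$. Since $Q$ lies in a derived rectangle, we have $x\succeq_{\mathsf T}u\succeq_{\mathsf T}v\succeq_{\mathsf T}y$, so $u,v\in K$.

Thus the active statements after $\mathsf T$ or $\mathsf O$ depend only on the active statements before it. By Lemma 2, we may start from the grid alone.

The grid is fixed by $\mathsf T$. By Lemma 3, $\mathsf S$ maps it to $H=H_\infty$, whose relation contains $Z$. We show that this remains true for every formula reachable from $H$.

Write $G\sqsubseteq G_1$ if each statement of $G$ lies in a statement of $G_1$. This is a partial order on antichains, and $\mathsf T$ is monotone for it. Below, "by symmetry" means exchanging $\mathcal A$ with $\mathcal B$ and inverting all relations.

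**Case 1: there is a tuple $z\in U'\cap D'$.** Choose $A_1\in\mathcal A^\circ$ and $B_1\in\mathcal B^\circ$ with $z\in A_1'\cap B_1'$. For all $A\in\mathcal A^\circ$ and $B\in\mathcal B^\circ$,
$$\Lambda(A,B_1)\,\Lambda(A_1,B)=A\times B.$$
So $H^{\mathsf T}$ contains $\mathcal A^\circ\otimes\mathcal B^\circ$. Composing these statements with the shared rectangles of $H$ gives two more implications:

- If $D_\infty$ meets $U^\circ$, then $H^{\mathsf T}$ contains $\mathcal E\otimes\mathcal B^\circ$.
- If $U_\infty$ meets $D^\circ$, then $H^{\mathsf T}$ contains $\mathcal A^\circ\otimes\mathcal E$.

By fact (b) applied to $z$, at least one hypothesis holds. If both hold, $H^{\mathsf T}$ is the grid, and we are done. By symmetry, assume that only the second holds, so $D_\infty\cap U^\circ=\emptyset$. Put
$$J=(\mathcal A^\circ\otimes\mathcal B)\cup(\mathcal E\otimes\mathcal B_\infty).$$
This is an antichain with $H\sqsubseteq J\sqsubseteq H^{\mathsf T}$. A member of its second part followed by a member of its first part has empty composition. Hence $J^{\mathsf T}=J$, and so $H^{\mathsf T}=J$.

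There is no attack between the two parts of $J$, because $D_\infty\cap U^\circ=\emptyset$. There is none within the second part, because $\mathcal B_\infty$ is an antichain containing $\mathcal E$. An attack within the first part involves no side in $\mathcal E$, since such a side is incomparable with the members of $\mathcal A^\circ$.

So the first round on $J$ only turns the members of $\mathcal A^\circ\otimes\mathcal B^\circ$ into the sets $\Lambda(A,B)$ and simplifies. By (d), the second round changes nothing. Thus $H\sqsubseteq J^{\mathsf S}\sqsubseteq J$, which gives $J^{\mathsf{ST}}=J$. Only $H$, $J$ and $J^{\mathsf S}$ are reachable, and all their relations contain $Z$.

**Case 2: $U'\cap D'=\emptyset$.** Members of $\mathcal A_1\setminus\mathcal E$ are disjoint from members of $\mathcal B_1\setminus\mathcal E$. So Definition 3 stabilizes at $t=1$, and $H=H_1$.

Suppose $N$ meets both $U'$ and $D'$. Composing L-shapes with $\mathcal E\otimes\mathcal E$ restores $\mathcal E\otimes\mathcal B$ and $\mathcal A\otimes\mathcal E$. Composing these restores the grid, and we are done.

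By symmetry, assume instead that $N\cap D'=\emptyset$. Then $U_1$ and $D'$ partition $U_0\cup D_0$. Let $H^-$ be $H$ without those L-shapes that lie in a member of $\mathcal E\otimes\mathcal B$.

The relation of $H^-$ still contains $Z$. Indeed, an omitted $\Lambda(A,B)$ has $B'=\emptyset$, so by (c) each of its pairs $(x,y)$ has $x\in N$ and $y\in U'$. If $y\in N$, the pair is covered by $\mathcal E\otimes\mathcal E$. Otherwise, for $x,y\in K$, we have $\rho(y)=1>\rho(x)$, so the pair is not in $Z$.

Let $\Phi$ consist of the statements that satisfy both of these conditions:

- They are disjoint from $D'\times U_1$.
- They are unions of members of $\{A,A'\}\otimes\{B,B'\}$ for a single pair $A\in\mathcal A$, $B\in\mathcal B$.

We have $H\subseteq\Phi$. The family $\Phi$ is closed under nonempty composition: rectangles compose to rectangles with the outer sides, and a pair that starts in $D'$ ends in $D'$.

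We claim that every reachable formula $G$ satisfies
$$G\subseteq\Phi\qquad\text{and}\qquad H^-\sqsubseteq G.\tag{2}$$
This holds for $H$ and is preserved by $\mathsf T$. It remains to consider one round on an antichain $G$ satisfying (2).

Any statement of $G$ that lies in a member of $H^-$ equals that member. Let $P\in G$ correspond to the pair $A,B$. There are three possibilities.

- If $B\in\mathcal E$, then $P=A'\times B$ by (c), so $P\in H^-$.
- If $A\in\mathcal E$ and $B\notin\mathcal E$, then either $P=A\times B'\in H^-$ or $P=A\times B$.
- If $A,B\notin\mathcal E$, then $P\subseteq\Lambda(A,B)$ by (c). Either $P\in H^-$, or this L-shape lies in a member of $\mathcal E\otimes\mathcal B$. In the latter case $B'=\emptyset$ and $P=\Lambda(A,B)$.

So $G$ consists of L-shapes, shared rectangles of $H$, and members of $\mathcal E\otimes\mathcal B^\circ$. By (d), the L-shapes take part in no attack. Members of $H$ do not attack one another. A statement $E\times B$ with $B\in\mathcal B^\circ$ attacks no shared rectangle of $G$, because no member of $\mathcal A_1$ contains $B$.

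The only attacks are therefore on such statements $E\times B$. As in Lemma 3, the attackers have the form $C\times E$ with $C\in\mathcal A_1$ and $C\subsetneq B$. These sets $C$ lie in $U_1$, so they miss $B'$. They include every $A\in\mathcal A$ with $A\subsetneq B$: by (c), the grid member $A\times E$ belongs to $H^-$, and hence to $G$. Thus $E\times B$ becomes $E\times B'$.

A member of $H^-$ inside $E\times B$ must have the form $E\times C$ with $C\subseteq B\cap D'=B'$, so it remains covered. This proves (2), and hence the theorem. ∎

### Proof of Corollary 1

If $A\in\mathcal A^\circ$ and $B\in\mathcal B^\circ$ intersect, they are properly nested, so $A'\cap B'=\emptyset$. A member of $\mathcal E$ meets no other member of $\mathcal A\cup\mathcal B$. Thus $U'$, $N$, $D'$ are disjoint, Definition 3 stabilizes at $t=1$, and the tuples of $K$ in these sets have ranks $1$, $0$, $-1$ respectively.

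By (1) and Lemma 2, $\succeq_{\mathsf{TO}}\subseteq\succeq_{\mathsf R}$. By Theorem 3, $\succeq_{\mathsf R}\subseteq\succeq_{\mathsf{TS}}\subseteq\succeq_{\mathsf{TO}}$. The common relation is transitive, so it also equals $\succeq_{\mathsf{TST}}$. ∎

### Proof of Theorem 4

*2 implies 1.* A $\Theta$-clause is a product of one relation per attribute. Each factor is a member of $\Theta$, or the full relation, restricted to a rectangle, and so it is Ferrers. Products compose attribute by attribute. The rows of $\theta_1\theta_2$ are images of the rows of $\theta_1$, so composition preserves the Ferrers property. Hence every derived statement is a product of Ferrers relations.

Such a product is connected. It suffices to link two of its pairs that differ in one attribute, where their values are $(a,b)$ and $(c,d)$. Substituting $(a,d)$ or $(c,b)$, whichever belongs to that factor, gives a pair adjacent to both. Theorem 1 now applies.

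*1 implies 2.* Suppose $a\mathrel\theta b$ and $c\mathrel\theta d$ hold, while $a\mathrel\theta d$ and $c\mathrel\theta b$ fail. Then $a\ne c$ and $b\ne d$. Use flat attributes $Z_0,Z_1,Z_2$ over the values of $\theta$, and a flat attribute $I$ over $\{0,1,2\}$. On a flat attribute, negated predicates can define any set of values.

Let $x_i$ have $I=i$ and $Z_i=b$, with value $a$ on the other two attributes. Obtain $u_i$ from $x_{i+1}$ by setting $Z_i=c$. Obtain $v_i$ from $x_i$ by setting $Z_i=d$. These nine tuples are distinct.

Take the clause that makes $x$ agree with $x_{i+1}$, and $y$ with $x_i$, outside $Z_i$, and that requires
$$x[Z_i]\in\{a,c\},\qquad y[Z_i]\in\{b,d\},\qquad x[Z_i]\mathrel\theta y[Z_i].$$
It defines the statement $Q_i$ of Example 4. These three clauses give a closure with no resolution. ∎

### Proof of Theorem 5

*Membership.* Let $F$ have $m$ clauses in total. A derived statement is a union of rectangles, each formed by the left side of one clause and the right side of another. It is therefore described by an $m\times m$ Boolean matrix, which can be updated in polynomial time when a factor is appended.

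Guessing the factors one at a time recognizes these matrices in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. Inclusion between two described statements is tested by enumerating pairs of tuples. Thus maximality, and then $x\rhd y$, are decidable in PSPACE. A cycle can be guessed one tuple at a time, and part 3 of Lemma 1 applies.

*Hardness.* It is PSPACE-complete to decide whether deterministic finite automata $M_1,\dots,M_k$ accept a common word [11]. Take disjoint state sets, and let $q_j$ be the initial state of $M_j$. The values of one flat attribute are the states together with the new symbols in these statements:
$$\begin{aligned}
Q_0&=\{(x_1,x_0)\}\cup\{(t_j,s_j):1\le j\le k\},\\
Q_1&=\{(x_2,x_1),(u_1,v_1)\},\\
Q_2&=\{(x_0,x_2),(u_2,v_2)\},\\
P_{\rm in}&=\{(x_0,w),(x_0,\omega)\}\cup\{(s_j,q_j):1\le j\le k\},\\
P_\sigma&=\{(w,w),(\alpha,w),(w,\omega)\}\cup\{\sigma\text{-transitions of all }M_j\}\quad\text{for each letter }\sigma,\\
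P_{\rm out}&=\{(w,x_1),(\alpha,x_1)\}\cup\{(q,t_j):q\text{ accepting in }M_j,\ 1\le j\le k\}.
\end{aligned}$$

Call the first listed pair of each statement its *main pair*. A composition is nonempty exactly when its main pairs form a walk. The ends of that walk give its only pair over $\{x_0,x_1,x_2,w\}$.

If the walk starts or ends at $w$, the statement has a pair involving $\alpha$ or $\omega$. The opposite pair is not derivable, so the statement attacks nothing. The same holds for $Q_1$ and $Q_2$.

Every remaining derived statement consists of one pair of $x$'s and possibly some pairs within the sets $\{s_j,t_j\}$. It is a singleton if its walk visits $x_2$. Since $\rhd$ is asymmetric, a cycle can only be a triangle on $x_0,x_1,x_2$. As in Example 4, we have $x_1\rhd x_2$ and $x_2\rhd x_0$. So a cycle exists exactly when $x_0\rhd x_1$.

Every derived statement containing $(x_1,x_0)$ lies in $Q_0$. Every derived statement containing $(x_0,x_1)$ lies in $Q_0^{-1}$.

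If $\sigma_1\cdots\sigma_n$ is a common word, then $P_{\rm in}P_{\sigma_1}\cdots P_{\sigma_n}P_{\rm out}=Q_0^{-1}$. Conversely, a composition equal to $Q_0^{-1}$ avoids $x_2$. It therefore begins with a block of this form, and all the automata accept the word of that block.

Hence, if a common word exists, $Q_0^{-1}$ is the only statement of $F^{\mathsf T}$ containing $(x_0,x_1)$, and it does not attack $Q_0$. If none exists, every statement of $F^{\mathsf T}$ containing $(x_0,x_1)$ attacks $Q_0$, so $x_0\rhd x_1$. A resolution therefore exists exactly when a common word does. ∎

### Proof of Proposition 1

Write sets of values as strings. Let $E_1=pqe$ and $E_2=qb$, and put
$$\mathcal P=\{E_1,E_2,c,ed,bd\},\qquad\mathcal Q=\{E_1,E_2,pb,ec,d\}.$$
Use a flat attribute with these six values, a barred copy of them, and one more value $n$. The conjunctive formula
$$F=(\mathcal P\cup\bar{\mathcal Q}\cup\{n\})\otimes(\mathcal Q\cup\bar{\mathcal P}\cup\{n\})$$
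satisfies $F^{\mathsf T}=F$. The proof of part 1 of Lemma 1 also applies without simplification, so deleting a pair makes the opposite pair strict.

The statements between the unbarred values and $n$ interact only with each other, through their unbarred sides.

1. Round 1 reduces $ed,bd\in\mathcal P$ to $e,b$, and $ec\in\mathcal Q$ to $e$.
2. Round 2 reduces both copies of $E_1$ to $pq$, and $E_2,pb\in\mathcal Q$ to $q,p$.
3. Round 3 empties the only set descending from $\mathcal P$ that contains $p$.

So $n\succ_{\mathsf{TS}}p$. The barred copy has the roles exchanged, which gives $\bar p\succ_{\mathsf{TS}}n$.

Now call the members of $\mathcal P\otimes\bar{\mathcal P}$ *red*, and the inverses of the members of $\bar{\mathcal Q}\otimes\mathcal Q$ *blue*, and omit the bars. In each round, a set loses the sets of the other color that lie properly inside it. Up to transposition, the rounds act as follows.

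1. The red sets $E_i\times ed$ and $E_i\times bd$ become $E_i\times e$ and $E_i\times b$. The four red sets with both sides in $\{ed,bd\}$ lose $(d,d)$. The blue sets $E_i\times ec$ become $E_i\times e$, and $ec\times ec$ loses $(c,c)$. Nothing else changes.
2. The only red changes are $E_1\times E_1\to pq\times pq$ and $E_1\times E_2\to pq\times E_2$. The blue set $E_1\times E_2$ becomes $pq\times q$. The four blue sets containing $(p,p)$ are now $pq\times pq$, $E_1\times p$, $p\times E_1$ and $pb\times pb$.
3. No red set lies properly inside any of these four, so they do not change. The red set $pq\times pq$ loses $pq\times q$ and $q\times pq$. It keeps $(p,p)$, since none of the four lies properly inside it.
4. The red singleton $\{(p,p)\}$ removes this pair from all four blue sets.

So $p\succ_{\mathsf{TS}}\bar p$, which closes the cycle. ∎

### Proof of Theorem 6

In the enlarged graph, a nonempty path leads from a tuple $x$ to a tuple $y$ exactly when $x\succeq_{\mathsf T}y$. So Step 4 removes exactly the tuples dominated under $\succ_{\mathsf T}$.

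If $y$ belongs to a class $K$, the statements in its component are those on a closed walk through $y$. These are exactly the statements meeting $K\times K$. They form a component of $\Gamma$, since a path $i\to x\to j$ implies an arc $i\to j$. By Lemma 2, Step 2 uses the families of Definition 3. Hence Step 5 returns $\beta_{\succ_{\mathsf R}}(r)$.

The enlarged graph has $O(nm+m^2)$ arcs, and Steps 3 and 4 are linear in its size. Name each set in Definition 3 after one input side from which it descends. Once one set is subtracted from another, their descendants are disjoint, so that pair of names never interacts again. There are therefore at most $m^2$ subtractions. Replaying them, round by round, on the $2m$ membership bits of a tuple gives its rank in $O(m^2)$ operations.

For a fixed number of attributes, $\mathcal T$ has polynomial size, so Steps 1 and 2 can store all sets explicitly. For $\rho_1$, it suffices to record the first subtractions, since taking $\max$ does not change a union. This needs only intersection and inclusion tests between input sides, and these can be done attribute by attribute. ∎
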